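# Efficient Dimension Reduction via Principal Lq Support Vector Machines with Non-integer q

Claude

*Autonomous unpublished manuscript*

**Abstract:** The principal Lq support vector machine of Artemiou and Dong (2016) summarizes a regression by the normal vectors of hyperplanes that separate slices of the response. We ask how much information about the central space these vectors retain. The answer depends on whether $q$ is an integer. For every non-integer $q>1$ and every fixed cost, an explicit combination of normal vectors has asymptotic covariance no larger than the semiparametric bound of Ma and Zhu (2013). For elliptical predictors it is as accurate as if the link and the noise distribution were known. This holds in every structural dimension, assuming linearity, coverage, exponential tails and finite Fisher information. For every integer $q\ge2$, there is a monotone single-index model with normal predictors in which all slices and all costs together retain an arbitrarily small fraction of the information.

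**Keywords and phrases:** Central space, inverse regression, Lq support vector machine, semiparametric efficiency.

## 1. Introduction

A regression with many predictors often depends on them through only a few linear combinations. For a response $Y$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction looks for $\beta\in\mathbb R^{p\times d}$ with

$$Y\perp\!\!\!\perp X\mid\beta^TX. \tag{1}$$

The smallest column space of such a matrix is the central space $\mathcal S_{Y|X}$ (Cook, 1998). We assume that it exists and that its dimension $d$ is known, with $1\le d<p$.

Sliced inverse regression (Li, 1991) estimates this space from the means of $X$ within slices of $Y$. Li, Artemiou and Li (2011) used the normal vectors of support vector machines between slices. Artemiou and Dong (2016) raised the hinge loss to a power $q>1$. Their theory allows any such power, and their experiments use $q=2$, which gives a quadratic program. Weighted, distributed and least squares versions followed (Shin et al., 2017; Jin, Ying and Yu, 2019; Artemiou, Dong and Shin, 2021). Shin, Shin and Artemiou (2024) give an overview. To our knowledge, none of these methods has been shown to reach an information bound.

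Efficiency has been studied by other means. Cook and Ni (2005) found the best combination of slice means. Ma and Zhu (2013) derived the semiparametric bound for (1) and attained it by kernel estimation of a conditional density and its derivative. Their theorem needs no linearity or coverage condition. It does need smooth densities bounded away from zero, and its bandwidth condition (B2) can be met only for $d\le2$. Under linearity, Shao, Cook and Weisberg (2010) showed that an unknown link causes no loss of information in a single-index model. Ma, Jiang and Henmi (2020) showed that using linearity can improve on the efficient estimator that ignores it.

In this article we ask whether reducing the data to normal vectors loses information, and whether the loss depends on $q$. We determine the smallest asymptotic covariance that a family of normal vectors allows, and give an algorithm that attains it. For non-integer $q$, this covariance is at most the bound of Ma and Zhu, at any fixed cost and for any $d$. No density or score is estimated, and the only smoothness assumption is differentiability in quadratic mean. For integer $q$, the relative efficiency can be arbitrarily close to zero. Thus there are regressions in which L1.5 and L2.5 machines can be combined into an efficient estimator, while L2 machines cannot reach an efficiency of one percent.

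Several ideas come from elsewhere. Our weighting step is a minimum discrepancy step like that of Cook and Ni (2005), regularized as in Carrasco and Florens (2000). Newey (2004) related efficiency to a spanning condition on moments, and Zhao and Xiao (2014) obtained efficiency by combining regression quantiles. Exceptional integer exponents also occur in the equimeasurability theorem for $L^p$ norms (Rudin, 1976).

The new part is the spanning theorem for fitted machines, together with its failure at the integers. If hyperplanes could be placed freely, every $q>1$ would do, because $z\mapsto z_+^{q-1}$ is never a polynomial (Leshno et al., 1993). Here only the slices and the cost can be chosen, and the distribution decides where the hyperplane goes.

## 2. Residuals of the principal Lq support vector machine

Let $Y$ have a continuous distribution. Our procedure uses only the ranks of $Y$ and is affine equivariant in $X$. We therefore take $Y$ uniform on $(0,1)$, $EX=0$ and $\Sigma=\operatorname{var}(X)=I_p$. We choose coordinates $X=(U^T,W^T)^T$ in which $U\in\mathbb R^d$ is the sufficient predictor. We use the following conditions.

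**(C1)** $X$ has a density bounded by $c_1e^{-c_2\|x\|}$ for some $c_1,c_2>0$.

**(C2)** $E(W\mid U)=0$.

**(C3)** $\mu(Y)=E(U\mid Y)$ has a nonsingular covariance matrix.

Condition (C1) includes all log-concave densities and all bounded densities with bounded support. Conditions (C2) and (C3) are the usual linearity and coverage conditions. By (1) and (C2), $E(W\mid U,Y)=0$.

Fix $q>1$, and put $\nu=q-1$ and $z_+=\max(z,0)$. A *machine* $j$ consists of a cost $\lambda_j>0$ and disjoint Borel sets $A_+,A_-$ with $\pi_\pm=P(Y\in A_\pm)>0$. With $\tilde Y=I(Y\in A_+)-I(Y\in A_-)$, it minimizes

$$\Lambda(\psi,t)=\psi^T\Sigma\psi+\lambda_jq^{-1}E\xi^q,\qquad \xi=|\tilde Y|\,\{1-\tilde Y(\psi^TX-t)\}_+ . \tag{2}$$

Up to an additive constant, this is the objective of Artemiou and Dong (2016). The minimizer is unique, and its normal vector has the form $\psi_j=(a_j^T,0)^T$ with $a_j\in\mathbb R^d$; see Lemma 1. Evaluating $\xi$ at the minimizer, define the *residual*

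$$r_j(U,Y)=\lambda_j\tilde Y\xi^\nu-2a_j^TU. \tag{3}$$

The first-order conditions for (2) are

$$Er_j=0,\qquad E(r_jU)=0. \tag{4}$$

Section 4 shows that the error of a fitted normal vector outside the central space is, to first order, a fixed matrix times the sample mean of $r_jW$. Our question is therefore about the linear span of the residuals.

Fix $\lambda>0$ and let $H\ge2$ be a power of two. A *grid interval* is an interval $(i/H,i'/H]\subset(0,1]$ with integers $i<i'$. We consider two families of machines.

- **Scheme I.** The cost is $\lambda$. The set $A_+$ is any grid interval, and $A_-$ is any union of at most $d$ grid intervals disjoint from $A_+$.
- **Scheme II.** The sets are $A_+=(i/H,1]$ and $A_-=(0,i/H]$ for $0<i<H$. The costs are $\lambda,\lambda/2,\dots,\lambda/H$.

Under either scheme, write $\mathcal F_H$ for the family and $\mathcal F_\infty=\bigcup_H\mathcal F_H$. The families are nested, and their size is polynomial in $H$. Scheme II has exactly the slices of Artemiou and Dong (2016). Whenever we use it, (C3) is understood in the following stronger form.

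**(C3′)** $d=1$, and $y\mapsto E\{UI(Y>y)\}$ is not identically zero on any subinterval of $(0,1)$.

**Theorem 1** *Suppose (C1)–(C3) hold and $q$ is not an integer. Under Scheme II, suppose also that $q<5$. Let $g(U,Y)$ satisfy $E|g|^b<\infty$ for all $1\le b<2$. If $E(gr_j)=0$ for every $j\in\mathcal F_\infty$, then $g$ is almost surely an affine function of $U$.*

In particular, the closed span of the residuals is all of $L_2(U,Y)$ orthogonal to $1$ and $U$, which is the most that (4) allows. The reason is that thin slices or small costs give short normal vectors, so that (3) can be expanded in a binomial series. The $k$th conditional moment enters with the coefficient $\binom{\nu}{k}$. These coefficients never vanish for non-integer $q$. For integer $q$ the series ends, and we have the following exact counterpart.

**Theorem 2** *Suppose (C1)–(C3) hold, $q\ge2$ is an integer, $\|U\|\le M$ and $\lambda<1/(2M^2)$. Let $\mathcal P$ consist of the square integrable functions $h(U,Y)$ that are orthogonal to $1$ and $U$ and, for almost every $y$, are polynomials in $U$ of degree at most $q-1$. Then $\mathcal P$ is the closed span of the residuals of $\mathcal F_\infty$ under Scheme I. Every other machine with cost at most $\lambda$ also has its residual in $\mathcal P$.*

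The results specific to integer exponents are proved in Appendix B, and all others in Appendix A.

## 3. Sample estimation algorithm

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample. Write $E_n$ for sample averages and $\phi(z)=z_+^\nu$. The first three steps below are the usual principal machine algorithm in standardized coordinates. The last two reweight its output, using a ridge parameter $\tau>0$.

1. Compute $Z_i=\hat\Sigma^{-1/2}(X_i-\bar X)$. For each $j\in\mathcal F_H$, form labels $\hat Y_{ij}\in\{-1,0,1\}$ by applying its slices to $\operatorname{rank}(Y_i)/n$.

2. Let $(\hat\zeta_j,\hat t_j)$ minimize $\zeta^T\zeta+\lambda_jq^{-1}E_n\{1-\hat Y_j(\zeta^TZ-t)\}_+^q$. Put $\hat\psi_j=\hat\Sigma^{-1/2}\hat\zeta_j$ and $\hat z_j=1-\hat Y_j(\hat\zeta_j^TZ-\hat t_j)$.

3. Let $(B,B_0)$ be an orthogonal matrix in which $B$ spans the $d$ leading eigenvectors of $\sum_j\hat\zeta_j\hat\zeta_j^T$. Put $\hat a_j=B^T\hat\zeta_j$ and $\hat W=B_0^TZ$.

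4. Compute $\hat r_j=\lambda_j\hat Y_j\phi(\hat z_j)-2\hat\zeta_j^TZ$ and
$$\hat G_j=2I_{p-d}+\lambda_jn^{1/4}E_n\big[|\hat Y_j|\{\phi(\hat z_j+n^{-1/4})-\phi(\hat z_j)\}\hat W\hat W^T\big].$$
Stack over $j$ to form $\hat S=(\hat r_j\hat W)_j$, $\hat D=(\hat a_j^T\otimes\hat G_j)_j$ and $\hat e=(\hat G_jB_0^T\hat\zeta_j)_j$. Let $\hat\Omega=E_n(\hat S\hat S^T)$.

5. Define $\tilde\Gamma\in\mathbb R^{(p-d)\times d}$ by
$$\operatorname{vec}\tilde\Gamma=\{\hat D^T(\hat\Omega+\tau I)^{-1}\hat D\}^{-1}\hat D^T(\hat\Omega+\tau I)^{-1}\hat e.$$
Estimate $\mathcal S_{Y|X}$ by the column space of $\hat\Sigma^{-1/2}(B+B_0\tilde\Gamma)$.

Each fit in step 2 is a continuously differentiable convex problem in $p+1$ variables. The output does not depend on the bases chosen in step 3. We let $H=H_n$ and $\tau=\tau_n$ be any deterministic sequences with

$$H\to\infty,\qquad \tau\to0,\qquad \log H+\log(1/\tau)=o(\log n). \tag{5}$$

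The same sequences work for every distribution that satisfies our conditions.

## 4. Asymptotic results

We write $\tilde O(n^{-c})$ for a quantity that is $O_P(n^{-c+\epsilon})$ for every $\epsilon>0$. For quantities indexed by machines, this refers to the maximum over $\mathcal F_H$. Let $\hat\psi_{jW}$ be the last $p-d$ coordinates of $\hat\psi_j$, and put

$$G_j=2I_{p-d}+\lambda_j\nu E\{\xi^{\nu-1}I(\xi>0)WW^T\}.$$

**Proposition 1** *Suppose (C1) and (C2) hold and $\log H=o(\log n)$. Then $\hat\psi_j-\psi_j=\tilde O(n^{-1/2})$, and for some $c>0$,*

$$G_j\hat\psi_{jW}=E_n(r_jW)+\tilde O(n^{-1/2-c}). \tag{6}$$

Theorem 2 of Artemiou and Dong (2016) expands a single machine with its slices and $\Sigma$ held fixed. Proposition 1 is uniform over a growing family and accounts for estimating both. The term $-2a_j^TU$ in (3) is the effect of $\hat\Sigma$.

To measure information, we rotate the predictors. For $\Gamma\in\mathbb R^{(p-d)\times d}$, let $P_\Gamma$ be the law of $(R_\Gamma X,Y)$, where

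$$R_\Gamma=\exp\begin{pmatrix}0&-\Gamma^T\\ \Gamma&0\end{pmatrix}.$$

To first order, its central space is spanned by $(I_d,\Gamma^T)^T$. We likewise represent an estimated space by the matrix $\hat\Gamma$ for which $(I_d,\hat\Gamma^T)^T$ is a basis. Let $\eta(y\mid u)$ be the conditional density of $Y$, and let $s=\nabla_u\log\eta(Y\mid U)$.

**(C4)** $E\|s\|^2<\infty$, $E(s\mid U)=0$, and $P_\Gamma$ is differentiable in quadratic mean at zero, with score $\dot\ell=s\otimes W+\dot\ell_X(X)$ for $\operatorname{vec}\Gamma$.

This form of the score is the one given by the chain rule. The term $\dot\ell_X=E(\dot\ell\mid X)$ is the score of the law of $X$, and it vanishes when $X$ is elliptical. Under (C2), the efficient score of Ma and Zhu (2013, equation (2.2)) is $s\otimes W$. Their bound is thus the inverse of

$$\mathcal I_0=E(ss^T\otimes WW^T).$$

For a family $\mathcal F$ of machines, let $\mathcal T(\mathcal F)$ be the closed span in $L_2$ of the coordinates of $r_jW$, $j\in\mathcal F$. Let $\ell_{\mathcal F}$ be the coordinatewise projection of $\dot\ell$ on this space. The *information retained by $\mathcal F$* is

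$$\mathcal I(\mathcal F)=E(\ell_{\mathcal F}\ell_{\mathcal F}^T).$$

We say that an estimator is *based on $\mathcal F$* if $\operatorname{vec}\hat\Gamma=E_n\varphi+o_P(n^{-1/2})$, where the coordinates of $\varphi$ lie in $\mathcal T(\mathcal F)$ and $E(\varphi\dot\ell^T)=I$. The last equality is the usual condition for regularity along $P_\Gamma$. The next two results justify these names.

**Proposition 2** *Suppose (C1), (C2) and (C4) hold.*

1. *Every machine satisfies $E(r_jW\dot\ell^T)=a_j^T\otimes G_j$.*
2. *An estimator based on $\mathcal F$ has asymptotic covariance at least $\mathcal I(\mathcal F)^{-1}$.*
3. *Let $\operatorname{vec}\hat\Gamma=\Phi(\hat\psi_1,\dots,\hat\psi_k)$ for fixed machines in $\mathcal F_\infty$. Suppose that, near the population normal vectors, $\Phi$ is differentiable and returns $\operatorname{vec}\Gamma$ whenever all its arguments lie in the span of $(I_d,\Gamma^T)^T$. Then this estimator is based on $\mathcal F_\infty$.*

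Part 3 includes the eigenvector estimator of Artemiou and Dong (2016) whenever its population matrix has rank $d$.

**Theorem 3** *Suppose (C1)–(C4) and (5) hold, and let $q>1$ be arbitrary. Then $\mathcal I(\mathcal F_\infty)$ is nonsingular, the estimator of Section 3 is based on $\mathcal F_\infty$, and*

$$\sqrt n\operatorname{vec}\hat\Gamma\ \xrightarrow{\mathcal D}\ N\{0,\mathcal I(\mathcal F_\infty)^{-1}\}.$$

It remains to evaluate the retained information. Let $\mathcal N$ be the closed subspace of $h\in L_2(X,Y)$ for which $E(hW\mid U,Y)$ is an affine function of $U$. Let $\mathcal I$ be the second moment matrix of the projection of $\dot\ell$ on $\mathcal N^\perp$. This matrix does not involve $q$, $\lambda$ or the slices.

**Theorem 4** *Suppose (C4) and the assumptions of Theorem 1 hold. Then*

$$\mathcal I(\mathcal F_\infty)=\mathcal I\succeq\mathcal I_0 .$$

*If $X$ is elliptical, then $\mathcal I=\mathcal I_0$ is the Fisher information of the parametric model $\{P_\Gamma\}$. In that case, under (5), the estimator of Section 3 is asymptotically efficient even when $\eta$ and the law of $X$ are known.*

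For non-elliptical predictors, any excess of $\mathcal I$ over $\mathcal I_0$ comes from $\dot\ell_X$, because (C2) ties the law of $X$ to the central space. A gain from linearity was observed by Ma, Jiang and Henmi (2020).

Integer exponents behave differently, even with unbounded predictors and arbitrarily large costs.

**Theorem 5** *Let $q\ge2$ be an integer, $p\ge2$ and $\epsilon>0$. Let $X\sim N(0,I_p)$, and let $e$ be an independent standard logistic variable. There is a smooth, strictly increasing function $m$ such that the model*

$$Y=m(X_1)+e$$

*satisfies (C1)–(C4) and (C3′), and $\mathcal I(\mathcal F)\preceq\epsilon\,\mathcal I_0$. Here $\mathcal F$ contains all machines, with arbitrary Borel slices, arbitrary costs and all exponents in $\{2,\dots,q\}$.*

Theorems 3, 4 and 5 together answer our question.

**Corollary 1** *Fix $q>1$ and $\lambda>0$. Under Scheme I and (5), the estimator of Section 3 has asymptotic covariance at most the bound of Ma and Zhu at every distribution satisfying (C1)–(C4) if and only if $q$ is not an integer. For integer $q$, no other choice of slices, costs or estimator based on the machines restores this property.*

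## 5. Discussion

The value $q=2$ is convenient for computation, but it is one of the exceptional exponents at which normal vectors can lose information. For every non-integer $q>1$, any inefficiency of the principal machine estimator can be removed by using more slices and weighting them properly.

These are first-order statements, and we make no finite-sample claim. High moments enter the residuals with small coefficients, particularly when $q$ is near an integer. We therefore expect the weighting step to be ill conditioned, and a data-driven choice of $H$ and $\tau$ deserves study.

We do not know whether $q<5$ is necessary under Scheme II. The case $q=1$ needs a different expansion and is not treated here. It would also be useful to find the retained information when coverage fails.

## Appendix A

We drop the machine index where possible. Write $E_\pm$ for expectation given $Y\in A_\pm$. Put $\theta=(\psi^T,t)^T$, $X^\dagger=(X^T,-1)^T$ and $\phi'(z)=\nu z^{\nu-1}I(z>0)$. At the minimizer of (2), define $z^\pm=1\mp\theta^TX^\dagger$ and

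$$K=2\operatorname{diag}(I_p,0)+\lambda_jE\{|\tilde Y|\phi'(1-\tilde Y\theta^TX^\dagger)X^\dagger X^{\dagger T}\}.$$

The positive constants $c$ and $C$ may change between occurrences.

**Lemma 1** *Suppose (C1) and (C2) hold. Then (2) has a unique minimizer, $\psi=(a^T,0)^T$, and*

$$\omega:=\pi_+E_+\xi^\nu=\pi_-E_-\xi^\nu>0,\qquad \|a\|^2\le\lambda_j(\pi_++\pi_-)/q,\qquad E\xi^q\le\pi_++\pi_- . \tag{7}$$

*If $\pi_\pm\ge1/H$, $\lambda/H\le\lambda_j\le\lambda$ and $0<b<1$, then $\|\theta\|$, $E|z^\pm|^{-b}$, $\|K\|$ and $\|K^{-1}\|$ are at most $H^C$. Here $C$ does not depend on $H$ or on the machine.*

**Proof.** The objective is convex, coercive and continuously differentiable, and the penalty makes the minimizing $\psi$ unique. By Jensen's inequality given $(U,Y)$, deleting the $W$ coordinates of $\psi$ does not increase the loss. Hence they are zero, as in Theorem 1 of Artemiou and Dong (2016).

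The derivative in $t$ gives the equality defining $\omega$. If $\omega=0$, then $\xi=0$ almost surely, and the derivative in $\psi$ gives $\psi=0$. This would require both $1+t\le0$ and $1-t\le0$. So $\omega>0$. The derivative in $t$ is then strictly increasing near the minimizer, and $t$ is unique. Comparison with $\Lambda(0,0)$ gives the two inequalities in (7).

For the uniform bounds, Cauchy–Schwarz gives $\|E_\pm X\|\le H^{1/2}$. Jensen's inequality and $E_\pm\xi^q\le H$ then give $|t|\le CH$. Since

$$E_+z^++E_-z^-=2-\psi^T(E_+X-E_-X),$$

either $\|\psi\|^2\ge1/(4H)$, or one of $E_\pm z^\pm$ is at least $1/2$. In the second case $E\xi^q\ge2^{-q}/H$. Multiplying the first-order conditions by $\theta$ shows that, in both cases,

$$2\omega=E\xi^q+2\|\psi\|^2/\lambda_j\ge c/H.$$

As $\omega\le E|z^\pm|^\nu$, the coefficient vector of each affine function $z^\pm$ has norm at least $cH^{-1/\nu}$.

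By (C1), every unit projection of $X$ has density at most $Ce^{-c|x|}$. If $\alpha^2+\|v\|^2=1$ and $v\ne0$, the density of $\alpha+v^TX$ is therefore at most $C\|v\|^{-1}e^{-c|x-\alpha|/\|v\|}$. This is uniformly bounded for $|x|\le1/4$, because either $\|v\|\ge1/2$ or $|x-\alpha|\ge1/2$. Thus $E|\alpha+v^TX|^{-b}\le C$, which is also true for $v=0$. Rescaling bounds $E|z^\pm|^{-b}$. Since $\nu-1>-1$, Hölder's inequality bounds $\|K\|$.

By Cauchy–Schwarz, the last diagonal entry of $K$ is at least $\lambda_j\nu(2\omega)^2/E\xi^q\ge cH^{-3}$. Its Schur complement is at least $2I_p$. Hence $\det K\ge cH^{-3}$, and $\|K^{-1}\|\le\|K\|^p/\det K\le H^C$. □

**Lemma 2** *Let $\gamma=\min(\nu,1)/2$. For $z\ne0$ and all real $h$,*

$$|\phi(z+h)-\phi(z)-\phi'(z)h|\le C|h|^{1+\gamma}\{|z|^{\nu-1-\gamma}+(1+|h|)^\nu\}.$$

**Proof.** If $|h|\le|z|/2$, Taylor's theorem gives the bound $C|z|^{\nu-2}h^2$, which suffices. Otherwise the left side is at most $C|h|^\nu+C|z|^{\nu-1}|h|$. The second term is at most $C|h|^{1+\gamma}|z|^{\nu-1-\gamma}$. So is the first if $\nu\le1+\gamma$. If $\nu>1+\gamma$, the first is at most $C|h|^{1+\gamma}(1+|h|)^\nu$. □

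The next lemma isolates one conditional moment at a time. For $g$ with the integrability in Theorem 1, define

$$M_k(y;v)=E\{g\,(v^TU)^k\mid Y=y\}.$$

This is a homogeneous polynomial of degree $k$ in $v\in\mathbb R^d$.

**Lemma 3** *Suppose $E(gU)=0$. Consider a sequence of machines with $E(gr)=0$, along which $\rho=\pi_+/\pi_-$ is constant, $\epsilon=\lambda_j\pi_+\to0$ and $E_+U-E_-U\to\Delta$. Suppose $E_\pm\{(1+|g|)(1+\|U\|)^i\}$ stays bounded for each $i$. Then $a/\epsilon\to c_0\Delta$ for some $c_0>0$.*

*Suppose further that $\binom\nu k\ne0$, that $M_i=0$ almost everywhere for all $i<k$, and that $E_\pm M_k(Y;\cdot)\to M^\pm(\cdot)$. Then*

$$(-1)^k\rho^{k/\nu}M^+(\Delta)=M^-(\Delta). \tag{8}$$

**Proof.** By (7), $a\to0$ and $E_\pm\xi^q$ is bounded. Jensen's inequality shows that $t$ is bounded. The intercept equation is

$$\rho E_+(1+t-a^TU)_+^\nu=E_-(1-t+a^TU)_+^\nu .$$

Every limit point $t_0$ therefore solves $\rho(1+t_0)_+^\nu=(1-t_0)_+^\nu$. So $t\to t_0\in(-1,1)$, where $(1-t_0)/(1+t_0)=\rho^{1/\nu}$. The slope equation gives

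$$2a/\epsilon=E_+(U\xi^\nu)-\rho^{-1}E_-(U\xi^\nu)\to(1+t_0)^\nu\Delta,$$

which is the first claim.

Since $E(gU)=0$, the equation $E(gr)=0$ reads

$$\rho E_+\{g(1+t-a^TU)_+^\nu\}=E_-\{g(1-t+a^TU)_+^\nu\}.$$

Factor out $(1\pm t)^\nu$, and use the inequality

$$\Big|(1+x)_+^\nu-\sum_{i=0}^k\binom\nu i x^i\Big|\le C|x|^{k+1}(1+|x|)^\nu,\qquad x\in\mathbb R.$$

The terms of order below $k$ have zero expectation, and the remainders contribute $O(\epsilon^{k+1})$. Divide by $\binom\nu k(c_0\epsilon)^k$ and pass to the limit to get

$$(-1)^k\rho(1+t_0)^{\nu-k}M^+(\Delta)=(1-t_0)^{\nu-k}M^-(\Delta).$$

This is (8). □

**Proof of Theorem 1.** By (4), we may subtract an affine function of $U$ from $g$ and assume $Eg=0$ and $E(gU)=0$. We show by induction that $M_k=0$ almost everywhere for every $k\ge0$.

*Scheme I.* Let $L\subset(0,1)$ be the set of common Lebesgue points of $\mu$, of the coefficients of all $M_k$, and of the functions $E\{(1+|g|)(1+\|U\|)^i\mid Y=y\}$ for integers $i\ge0$. This set has full measure.

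Take distinct $y_0,\dots,y_d\in L$ and positive integers $n_0,\dots,n_d$. For large $H$, choose disjoint grid intervals $J_i\ni y_i$ of length $n_i/H$. Set $A_+=J_0$ and $A_-=J_1\cup\dots\cup J_d$. Put $w_i=n_i/(n_1+\dots+n_d)$, so that $\rho=w_0$. As $H\to\infty$, Lemma 3 gives

$$(-1)^kw_0^{k/\nu}M_k(y_0;\Delta)=\sum_{i=1}^dw_iM_k(y_i;\Delta),\qquad \Delta=\sum_{i=1}^dw_i\{\mu(y_0)-\mu(y_i)\}. \tag{9}$$

For $k=0$, varying $y_0$ shows that $M_0$ is almost everywhere constant. The constant is $Eg=0$.

For $k\ge1$, changing $n_0$ changes $w_0^{k/\nu}$ and nothing else in (9). Hence $M_k(y_0;\Delta)=0$. Given $y_0\in L$, condition (C3) lets us choose $y_1,\dots,y_d\in L$ so that the vectors $\mu(y_0)-\mu(y_i)$ form a basis of $\mathbb R^d$. By homogeneity, $M_k(y_0;\cdot)$ vanishes at all positive rational combinations of this basis. It is therefore the zero polynomial.

*Scheme II.* Put $v(\alpha)=E\{gU^kI(Y>\alpha)\}$. Fix a dyadic cut $\alpha$ with $E\{UI(Y>\alpha)\}\ne0$, and let the cost tend to zero. Then $\Delta\ne0$, and (8) becomes

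$$v(0)=\Big\{1+(-1)^k\Big(\frac{1-\alpha}{\alpha}\Big)^{k/\nu-1}\Big\}v(\alpha). \tag{10}$$

Such cuts are dense by (C3′). By continuity, (10) holds for all $\alpha\in(0,1)$.

For $k\le1$, our normalization gives $v(0)=0$. For $k\ge2$, we have $k/\nu-1>-1/2$ because $\nu<4$. Hölder's inequality gives $v(\alpha)=O\{(1-\alpha)^c\}$ for every $c<1/2$. Letting $\alpha\to1$ in (10) again yields $v(0)=0$. Since $k\ne\nu$, the factor in braces can vanish only at $\alpha=1/2$. Thus $v\equiv0$, and $M_k=0$ almost everywhere.

Under either scheme, the signed measure $g(u,y)P(du\mid y)$ has all moments zero for almost every $y$. By (C1) and Hölder's inequality, $E(|g|e^{c\|U\|})<\infty$ for some $c>0$. For almost every $y$, the Fourier transform of this measure is then analytic near $\mathbb R^d$, with all derivatives zero at the origin. So the measure is zero, and $g=0$. □

Taking $g=0$ in these constructions, the first claim of Lemma 3 also shows that, for every $q>1$,

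$$\operatorname{span}\{a_j:j\in\mathcal F_\infty\}=\mathbb R^d. \tag{11}$$

**Proof of Proposition 1.** Both $H^C$ and the number of machines are $n^{o(1)}$. Each moment bound below therefore gives a uniform $\tilde O$ bound, by Markov's inequality and a union bound.

Centering at $\bar X$ only reparametrizes the intercept. In the original coordinates the sample gradient is

$$\nabla_n(\theta')=2\operatorname{diag}(\hat\Sigma,0)\theta'-\lambda_jE_n\{\hat Y\phi(1-\hat Y\theta'^TX^\dagger)X^\dagger\}.$$

Let $\hat F$ be the empirical distribution function of $Y$. The labels $\hat Y_i$ and $\tilde Y_i$ differ only if $Y_i$ lies within $\sup_y|\hat F(y)-y|=O_P(n^{-1/2})$ of a grid point. So they differ on a fraction $\tilde O(n^{-1/2})$ of the sample. Also, $\max_i\|X_i\|=O_P(\log n)$.

Define the envelope

$$T=(1+\|X\|)^{\nu+4}\sum_\pm\big(1+|z^\pm|^{\nu-1}+|z^\pm|^{\nu-1-\gamma}\big).$$

Since $\nu-1-\gamma>-1$, Lemma 1 and Hölder's inequality give $ET^b\le H^C$ for some $b\in(1,2]$ depending only on $q$. Thus $E_nT^b=\tilde O(1)$. By Lemma 2, uniformly for $\|\delta\|\le1$,

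$$\nabla_n(\theta+\delta)=\nabla_n(\theta)+K_n\delta+\|\delta\|^{1+\gamma}\tilde O(1), \tag{12}$$

where $K_n$ is the sample Hessian at the population minimizer $\theta$.

By Hölder's inequality, replacing $\hat Y$ by $\tilde Y$ changes $K_n$ by $\tilde O(n^{-(1-1/b)/2})$. For centered i.i.d. variables $V_i$, the inequality of von Bahr and Esseen (1965) states that $E|\sum_iV_i|^b\le2nE|V_1|^b$. Applying it entrywise gives

$$K_n=K+\tilde O(n^{-c}). \tag{13}$$

With population labels and covariance, $\nabla_n(\theta)$ would be an average of centered terms with variance at most $H^C$. Restoring $\hat Y$ and $\hat\Sigma$ changes it by $\tilde O(n^{-1/2})$. Hence $\nabla_n(\theta)=\tilde O(n^{-1/2})$.

In the $W$ block, the change of labels has a smaller effect. It contributes $n^{-1}\sum_ic_iW_i$, where the $c_i$ are functions of $(U_l,Y_l)_{l\le n}$. They are uniformly $\tilde O(1)$, and only $\tilde O(n^{1/2})$ of them are nonzero. Given $(U_l,Y_l)_{l\le n}$, the $W_i$ are independent and centered. Moreover, $\max_iE(\|W_i\|^2\mid U_i)=\tilde O(1)$, since all moments are finite. The conditional Chebyshev inequality bounds the contribution by $\tilde O(n^{-3/4})$. As $\hat\Sigma_{WU}=E_n(WU^T)+O_P(n^{-1})$, we obtain

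$$\{\nabla_n(\theta)\}_W=-E_n(rW)+\tilde O(n^{-3/4}). \tag{14}$$

Fix $\epsilon\in(0,1/2)$. By (12), (13) and the bound on $K^{-1}$, with probability tending to one, $\delta^T\nabla_n(\theta+\delta)>0$ for all machines and all $\|\delta\|=n^{-1/2+\epsilon}$. By convexity, every sample minimizer lies inside this sphere. So $\hat\theta-\theta=\tilde O(n^{-1/2})$, and (12) gives

$$K(\hat\theta-\theta)=-\nabla_n(\theta)+\tilde O(n^{-1/2-c}).$$

Because $E(W\mid U,Y)=0$, the matrix $K$ has no entries linking the $W$ coordinates to the others, and its $W$ block is $G_j$. Now (14) gives (6). □

**Proof of Proposition 2.** Let $V(x,y)=r(u,y)w$, and let $p_\Gamma$ be the density of $P_\Gamma$. Then

$$E_\Gamma V-EV=\int V(p_\Gamma^{1/2}+p_0^{1/2})(p_\Gamma^{1/2}-p_0^{1/2}).$$

The functions $Vp_\Gamma^{1/2}$ are bounded in $L_2$, so they converge weakly to $Vp_0^{1/2}$ as $\Gamma\to0$. By (C4), the derivative of $E_\Gamma V$ at zero is $E(rW\dot\ell^T)$.

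We can also differentiate $EV(R_\Gamma X,Y)$ directly. We have $R_\Gamma X=(U-\Gamma^TW,\,W+\Gamma U)+O(\|\Gamma\|^2\|X\|)$ and

$$\nabla_ur=-\{2+\lambda_j\nu\xi^{\nu-1}I(\xi>0)\}a.$$

Lemmas 1 and 2 justify differentiating under the expectation. The linear term is $G_j\Gamma a+\Gamma E(rU)$, which equals $(a^T\otimes G_j)\operatorname{vec}\Gamma$ by (4). This proves part 1.

For part 2, $I=E(\varphi\dot\ell^T)=E(\varphi\ell_{\mathcal F}^T)$. So $\mathcal I(\mathcal F)$ is nonsingular, and

$$0\preceq\operatorname{var}\{\varphi-\mathcal I(\mathcal F)^{-1}\ell_{\mathcal F}\}=\operatorname{var}(\varphi)-\mathcal I(\mathcal F)^{-1}.$$

For part 3, the assumption with $\Gamma=0$ shows that the derivatives of $\Phi$ in the $U$ coordinates vanish at the population normal vectors. Let $L_j$ be its derivative in $\psi_{jW}$. Differentiating the assumption in $\Gamma$ gives $\sum_jL_j(a_j^T\otimes I)=I$. By (6), the influence function is $\varphi=\sum_jL_jG_j^{-1}r_jW$. Part 1 then gives $E(\varphi\dot\ell^T)=I$. □

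**Proof of Theorem 3.** Let $S=(r_jW)_j$, $\Omega=E(SS^T)$ and $D=(a_j^T\otimes G_j)_j$, stacked over $\mathcal F_H$. Write $\ell=\ell_{\mathcal F_\infty}$. By Proposition 2, $D=E(S\ell^T)$. By (11), $D$ has full column rank for large $H$. Hence $\mathcal I(\mathcal F_\infty)$ is nonsingular.

Put $\ell_n=D^T(\Omega+\tau I)^{-1}S$. Its $i$th coordinate is $v^TS$, where $v$ minimizes $E(\ell_i-v^TS)^2+\tau\|v\|^2$. Compare this with a fixed finite combination that approximates $\ell_i$. Since the families increase and $\tau\to0$, the minimum tends to zero. Therefore

$$\ell_n\to\ell\ \text{ in }L_2,\qquad J_n:=D^T(\Omega+\tau I)^{-1}D=E(\ell_n\ell^T)\to\mathcal I(\mathcal F_\infty). \tag{15}$$

By Proposition 1, the matrix in step 3 is $\operatorname{diag}(\sum_ja_ja_j^T,0)+\tilde O(n^{-1/2})$. Its eigenvalue gap is bounded below, by (11) and nesting. We may thus choose the bases so that

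$$(\tilde B,\tilde B_0):=\hat\Sigma^{-1/2}(B,B_0)=I_p+\tilde O(n^{-1/2}).$$

It follows that $\hat a_j-a_j$ and $\max_i\|\hat W_i-W_i\|$ are $\tilde O(n^{-1/2})$. Also, $\hat z_i-z_i^\pm=\tilde O(n^{-1/2})$, uniformly over observations with $\hat Y_i=\pm1$.

Apply Lemma 2 twice at $z_i^\pm$. The difference quotient in step 4 equals $\phi'(z_i^\pm)$ up to an error $O_P(n^{-\gamma/4})(1+|z_i^\pm|^{\nu-1-\gamma})$, uniformly in $i$ and $j$. The argument for (13) then gives $\hat G_j-G_j=\tilde O(n^{-c})$.

Next, $|\phi(z+h)-\phi(z)|\le C|h|^{2\gamma}(1+|z|+|h|)^\nu$. So $\hat r_j-r_j$ is uniformly $\tilde O(n^{-\gamma})$ where the labels agree, and it is $\tilde O(1)$ on the remaining fraction $\tilde O(n^{-1/2})$ of the sample. Chebyshev's inequality controls $E_n(SS^T)-\Omega$. All matrix dimensions are $n^{o(1)}$, so in operator norm

$$\hat D-D=\tilde O(n^{-c}),\qquad\hat\Omega-\Omega=\tilde O(n^{-c}). \tag{16}$$

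Let $\Gamma_0$ be the last $p-d$ rows of $\tilde B$. The last $p-d$ rows of the identity $\hat\psi_j=\tilde B\hat a_j+\tilde B_0B_0^T\hat\zeta_j$ give

$$B_0^T\hat\zeta_j=\hat\psi_{jW}-\Gamma_0\hat a_j+\tilde O(n^{-1}).$$

Together with (6), this yields $\hat e=E_nS-\hat D\operatorname{vec}\Gamma_0+\tilde O(n^{-1/2-c})$.

Substitute this in step 5. The regularized inverses have norm at most $1/\tau=n^{o(1)}$, and $E_nS=\tilde O(n^{-1/2})$. By (15) and (16),

$$\operatorname{vec}(\Gamma_0+\tilde\Gamma)=J_n^{-1}E_n\ell_n+\tilde O(n^{-1/2-c}).$$

The output basis $\tilde B+\tilde B_0\tilde\Gamma$ has upper block $I_d+\tilde O(n^{-1/2})$ and lower block $\Gamma_0+\tilde\Gamma+\tilde O(n^{-1})$. Hence $\hat\Gamma=\Gamma_0+\tilde\Gamma+\tilde O(n^{-1})$. Since $\ell_n-\ell$ is centered and tends to zero in $L_2$,

$$\operatorname{vec}\hat\Gamma=\mathcal I(\mathcal F_\infty)^{-1}E_n\ell+o_P(n^{-1/2}).$$

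The remaining claims follow. □

**Proof of Theorem 4.** For $h\in L_2(X,Y)$, put $g=E(hW\mid U,Y)$. By Hölder's inequality, its coordinates have all moments of order below two. The function $h$ is orthogonal to $\mathcal T(\mathcal F_\infty)$ exactly when $E(gr_j)=0$ for all $j$. By Theorem 1 and (4), this happens exactly when $g$ is affine in $U$. Thus $\mathcal T(\mathcal F_\infty)=\mathcal N^\perp$, and $\mathcal I(\mathcal F_\infty)=\mathcal I$.

Since $E(s\mid X)=E(s\mid U)=0$, the coordinates of $s\otimes W$ are orthogonal to $\mathcal N$ and to $\dot\ell_X$. The projection of $\dot\ell$ on $\mathcal N^\perp$ is therefore the orthogonal sum of $s\otimes W$ and the projection of $\dot\ell_X$. This gives $\mathcal I\succeq\mathcal I_0$.

If $X$ is elliptical, its standardized law is rotation invariant, so $\dot\ell=s\otimes W$. The influence function in Theorem 3 is then $\mathcal I_0^{-1}\dot\ell$, the efficient influence function of the parametric model (van der Vaart, 1998, Lemma 8.14). □

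## Appendix B

For integer $q$, a residual is a polynomial in $U$ on each side of the hyperplane where the hinge bends. Both proofs below show that this hyperplane cannot enter a certain region, however the slices are chosen.

We use one elementary fact. On a fixed region of $u$, the functions that are polynomials of a given maximal degree for almost every $y$ form a closed subspace of $L_2(U,Y)$. Indeed, a convergent sequence has a subsequence that converges in $L_2\{P(du\mid y)\}$ for almost every $y$, and finite-dimensional spaces are closed.

**Proof of Theorem 2.** Consider any machine with $\lambda_j\le\lambda$. The equation $2a=\lambda_jE(\tilde Y\xi^\nu U)$ gives $\|a\|\le\lambda M\omega$. By (7), $2M\|a\|\le M(2\lambda)^{1/2}<1$.

Suppose one of the functions $1\mp(a^Tu-t)$ is nonpositive somewhere in the ball $\|u\|\le M$. Then $\xi\le2M\|a\|$ on the corresponding class. Since $\nu\ge1$,

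$$\omega\le(2M\|a\|)^\nu\le2M\|a\|\le2\lambda M^2\omega<\omega,$$

which is impossible. So the positive part in (2) is inactive, and (3) and (4) show that $r\in\mathcal P$.

Conversely, let $g\in\mathcal P$ be orthogonal to all residuals of Scheme I. The induction in the proof of Theorem 1 is valid as long as $\binom\nu k\ne0$, that is, for $k\le\nu$. Given $Y$, the function $g$ is thus orthogonal to every polynomial in $U$ of degree at most $\nu$, including itself. Hence $g=0$. □

**Proof of Theorem 5.** We work on the original scale of the response. Put $U=X_1$ and $m=\delta m_N$, where $m_N(u)=\tanh(Nu)$ and $0<\delta<1$. The logistic density $\eta_0$ satisfies $-\eta_0'/\eta_0=\tanh(\cdot/2)$. Therefore

$$e^{-\delta}\le\frac{\eta(y\mid u)}{\eta_0(y)}\le e^\delta,\qquad s(u,y)=\delta m_N'(u)\tanh\Big\{\frac{y-\delta m_N(u)}2\Big\}. \tag{17}$$

Conditions (C1) and (C2) are immediate. Condition (C3′) holds because $P(Y>y\mid U=u)$ is strictly increasing in $u$. The densities of $P_\Gamma$ are positive and smooth in $\Gamma$, with continuous Fisher information, which gives (C4) (van der Vaart, 1998, Lemma 7.6).

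Let $\mathcal R$ be the closed span of all residuals of $\mathcal F$. Here $\dot\ell=sW$, and $W$ is standard normal and independent of $(U,Y)$. So, in the norm of $L_2(U,Y)$,

$$\mathcal I(\mathcal F)=\Big\{1-\frac{\operatorname{dist}(s,\mathcal R)^2}{\|s\|^2}\Big\}\mathcal I_0. \tag{18}$$

We claim that for $\delta$ below a threshold depending only on $q$, no hinge bends in $[-1,1]$. Let $f_0$ be the standard normal density. By (17), the density of $U$ given $Y\in A$ lies between $e^{-2\delta}f_0$ and $e^{2\delta}f_0$ for every set $A$ of positive probability. We use only this property, which is unchanged when $U$ is replaced by $-U$.

If $a=0$, the residual does not depend on $u$. We may therefore assume $a>0$. Let $\nu\in\{1,\dots,q-1\}$ correspond to the exponent of the machine, and put $x_\pm=(t\pm1)/a$. Then $\xi=a(x_+-U)_+$ on $A_+$, and $\xi=a(U-x_-)_+$ on $A_-$. Define the weighted means

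$$u_\pm=E_\pm(U\xi^\nu)/E_\pm\xi^\nu .$$

The first-order conditions give $2a=\lambda_j\omega(u_+-u_-)$, so $u_+>u_-$ whatever the cost. The weight $\xi^\nu$ is nonincreasing in $U$ on $A_+$ and nondecreasing on $A_-$. Hence

$$E_-U\le u_-<u_+\le E_+U.$$

Both ends are $O(\delta)$, so $u_\pm=O(\delta)$ uniformly over machines.

If $|x_+|\le1$, however, the density bounds give

$$u_+=\frac{\int u(x_+-u)_+^\nu f_0(u)\,du}{\int(x_+-u)_+^\nu f_0(u)\,du}+O(\delta),$$

again uniformly. The ratio is strictly negative, since the weight is nonincreasing and not constant. It is continuous in $x_+$, so it is at most $-c(q)<0$ on $[-1,1]$. This is a contradiction for small $\delta$. The same argument applies to $x_-$, and the claim follows.

Consequently, for almost every $y$, each element of $\mathcal R$ is a polynomial of degree at most $q-1$ on $[-1,1]$. Fix $N$ and let $\delta\to0$. By (17), the ratio of the joint density to $f_0(u)\eta_0(y)$ tends uniformly to one, and $s/\delta$ tends uniformly to $m_N'(u)\tanh(y/2)$. Therefore

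$$\liminf_{\delta\to0}\frac{\operatorname{dist}(s,\mathcal R)^2}{\|s\|^2}\ \ge\ \frac{\min_{\deg Q\le q-1}\int_{-1}^1(m_N'-Q)^2f_0}{\int(m_N')^2f_0}. \tag{19}$$

As $N\to\infty$, the denominator is of order $N$, and the part of it outside $[-1,1]$ tends to zero. Since $\int|m_N'|=2$, the inner products of $m_N'$ with a fixed orthonormal basis of these polynomials on $[-1,1]$ stay bounded. The right side of (19) thus tends to one.

Choose $N$ so that it exceeds $1-\epsilon/2$, and then take $\delta$ small. By (18), $\mathcal I(\mathcal F)\preceq\epsilon\,\mathcal I_0$. □
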